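\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\sl Proof\/}:\ \ }{\hfill$\Box$\vspace{\baselineskip}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{On the Iteration Complexity of Coordinate Descent with a Fixed Quantization Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how fast a coordinate method can converge when its updates are quantized with a fixed resolution. Such a method evaluates partial derivatives only on a grid, of some spacing $\delta$. For a coordinate-wise smooth function in dimension $d$ with condition number $g$, squared error $\epsilon$ is attainable once $\gamma=\epsilon/(g\delta^2d)$ exceeds a constant. We show that, from this point up to $\gamma=\sqrt g$, the optimal number of partial derivatives is $d\min\{d,g/\gamma\}$ up to logarithmic factors. The lower bound holds for all randomized algorithms, so no use of dithering, error feedback or momentum avoids it. We further prove that on the coarsest usable grids, in high dimension, $\Omega(dg)$ partial derivatives are needed even when the whole gradient is Lipschitz. Randomized coordinate descent with a dithered quantizer attains this bound, although $O(d\sqrt g)$ partial derivatives suffice without quantization.
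\end{abstract}

\section{Introduction}\label{sec:intro}
Coordinate descent is a natural way to divide an optimization problem among machines. Each machine is responsible for one partial derivative, and an iteration requires a single number to be broadcast. Over a digital link, this number has to be rounded.

The unrounded method is well understood. In \cite{nesterov,luxiao}, randomized coordinate descent was shown to reduce the error by a constant factor in $O(dg)$ iterations, where $d$ is the dimension and $g$ is the condition number. Momentum lowers this to $O(d\sqrt g)$ \cite{nesterov,leesidford}. In \cite{source}, El Gamal and Lai rounded each update to a fixed resolution, and asked how this affects the speed of convergence. For a fine enough resolution, they proved a bound of order $dg^2$ up to logarithms. Their iterates stay on a grid, and they still do so if the machines choose their messages in a more clever way.

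Existing work on grids concerns particular algorithms. Error bounds for gradient methods with stochastic rounding were given in \cite{lidesa}, and lower bounds on their hitting times were proved in \cite{kimpark}. In \cite{dgn,igm}, a gradient taken at a shifted point was treated as an inexact oracle, and fast methods were shown to accumulate the errors of such oracles. That lower bound comes from nonsmooth objectives, so it does not apply to exact derivatives of a smooth function. Bounds with an extra factor $d$ were proved for nonsmooth problems in \cite{bkm} for one-bit queries, and in \cite{kerger,zhang} for function values. These results leave open whether a better encoder could keep the rate $d\sqrt g$ on every grid on which the problem is solvable.

In this paper, we show that it cannot. Let $\delta$ be the grid spacing and $\epsilon$ the target squared error, and let $\gamma=\epsilon/(g\delta^2d)$. For coordinate-wise smooth functions and $100\le\gamma\le\sqrt g$, we prove that the optimal number of partial derivatives is
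\begin{equation}\label{eq:headline}
d\min\{d,\,g/\gamma\}=d^2\min\{1,\,g^2\delta^2/\epsilon\}
\end{equation}
up to logarithmic factors. The dimension need not be large: we only require $\min\{d,g/\gamma\}$ to exceed a squared logarithm. For the smaller class used in \cite{source}, we prove a lower bound $\Omega(dg/\gamma^2)$ in high dimension, with no logarithmic loss. Thus, at constant $\gamma$, the factor $dg^2$ of \cite{source} can be improved to $dg$ and no further. Both lower bounds use a smooth function that looks nonsmooth from the grid.

Section~\ref{sec:formulation} defines the model. Section~\ref{sec:algorithm} describes the algorithms, and Section~\ref{sec:convergence} analyzes them. Section~\ref{sec:lower} proves the lower bounds, which are the main results. Section~\ref{sec:conclusion} closes with what remains open.

\section{Problem Formulation}\label{sec:formulation}
Let $f:\R^d\to\R$ be differentiable and $m$-strongly convex, with minimizer $x^*$ and minimum $f^*$. We are given $x_0$ with $\|x_0-x^*\|\le R$, where $\|\cdot\|$ is the Euclidean norm, and an accuracy $\epsilon\le R^2$.

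A convex function is \emph{$K$-smooth along} a direction if its restriction to every line in that direction has a $K$-Lipschitz derivative. We consider two classes, and write $g=L/m$ for both.
\begin{itemize}
\item $\mathcal F_C$: $f$ is $L$-smooth along the coordinate axes $e_1,\dots,e_d$. This is the class of \cite{nesterov,luxiao,leesidford}, with equal constants.
\item $\mathcal F_E$: $f$ is $L$-smooth along all directions, that is, $\nabla f$ is $L$-Lipschitz. This is the class of \cite{source}.
\end{itemize}

In \cite{source}, a uniformly chosen machine $i$ broadcasts $Q(\partial_if(x))$, where $Q$ rounds to the nearest multiple of $\Delta$. All machines then replace $x$ by $x-tdQ(\partial_if(x))e_i$, where $t$ is the step size. Hence every iterate lies on the grid
\[
x_0+\delta\Z^d,\qquad \delta=td\Delta .
\]

We keep only this restriction. A \emph{grid algorithm} makes adaptive, possibly randomized queries $(x,i)$ with $x$ on the grid. It receives the exact values of $f(x)$ and $\partial_if(x)$, and finally outputs any $\hat x\in\R^d$. This covers every variant of the above scheme in which the selected machine evaluates its derivative at the common iterate and sends some multiple of $\Delta$. The selection rule, the encoder and the memory are arbitrary, and one iteration costs one query.

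Let $N_C$ and $N_E$ be the least numbers of queries with which a grid algorithm can guarantee
\[
\Pr(\|\hat x-x^*\|^2\le\epsilon)\ge 2/3
\]
on $\mathcal F_C$ and on $\mathcal F_E$, respectively. Clearly $N_E\le N_C$. We set
\[
\gamma=\frac{\epsilon}{g\delta^2d},\qquad \eta=L\delta^2d,
\]
so that $m\epsilon=\gamma\eta$. The letters $c$ and $C$ denote positive universal constants, which we do not optimize, and $\clip(s)=\min\{1,\max\{0,s\}\}$.

\section{Dithered Coordinate Descent with Momentum}\label{sec:algorithm}
Let $\Phi$ be $K$-smooth along the axes. A \emph{dithered step} on $\Phi$ uses the resolution $\Delta=K\delta$. It draws $i$ uniformly, draws $U$ uniformly from $[-\Delta/2,\Delta/2]$, and moves to
\[
x^+=x-K^{-1}Q(\partial_i\Phi(x)+U)\,e_i .
\]
This is the update of \cite{source} with $td=1/K$ and a dither.

To add momentum, we use dithered steps inside an accelerated proximal method of the type introduced in \cite{ms}. We limit the momentum according to the error level, as in \cite{igm}.

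\begin{table}[htb]
\centering
\begin{tabular}{l}
{\bf Algorithm 1:} $\mathrm{Prox}(y)$\\
\hline\hline
1: move to a grid point nearest to $y$\\
2: draw $J$ uniformly from $\{0,\dots,d-1\}$\\
3: take $\lceil 2d\log(200d)\rceil+J$ dithered steps on\\
\quad $\Phi=f+\frac L2\|\cdot-y\|^2$ with $K=2L$, ending at $x$\\
4: {\bf return} $x$ and $G=\nabla f(x)$\\[8pt]
{\bf Algorithm 2:} $\mathrm{Stage}(v,D)$\\
\hline\hline
1: $\theta=\max\{g^{-1/2},16\eta/D\}$, $n=\lceil8\theta g\rceil$, $v_0=z_0=v$\\
2: {\bf for} $j=0,\dots,n-1$ {\bf do}\\
3: \quad $(v_{j+1},G)=\mathrm{Prox}((1-\theta)v_j+\theta z_j)$\\
4: \quad $z_{j+1}=z_j-G/(\theta L)$\\
5: {\bf return} $(v_1+\dots+v_n)/n$
\end{tabular}
\end{table}

A call of Prox makes $O(d\log 2d)$ queries and uses no function values. Both algorithms can be run on the network of \cite{source}, with $J$ shared. Machine $i$ stores the $i$th coordinates of the auxiliary vectors and broadcasts only its grid moves. Lines 1 and 4 of Prox need one turn from every machine, which takes $O(d\log2d)$ expected iterations under uniform selection.

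\section{Convergence Analysis}\label{sec:convergence}
We first bound the effect of one step, using the potential of \cite{luxiao}.

\begin{lemma}\label{lem:step}
Let $\Phi$ be $\lambda$-strongly convex with minimizer $p$, and let $V(x)=\Phi(x)-\Phi(p)+\frac K2\|x-p\|^2$. A dithered step satisfies
\begin{align}
\E\Phi(x^+)&\le\Phi(x)-\frac{\|\nabla\Phi(x)\|^2}{2Kd}+\frac{K\delta^2}8,\label{eq:descent}\\
\E V(x^+)&\le\Big(1-\frac{\lambda}{Kd}\Big)V(x)+\frac{K\delta^2}4.\label{eq:contract}
\end{align}
\end{lemma}
\begin{proof}
Fix $i$, and let $a=\partial_i\Phi(x)$ and $\xi=Q(a+U)$. Then $\E\xi=a$ and $\E\xi^2\le a^2+K^2\delta^2/4$. Also,
\begin{align*}
\E\Phi(x^+)&\le\Phi(x)-a^2/K+\E\xi^2/(2K),\\
\tfrac K2\E\|x^+-p\|^2&=\tfrac K2\|x-p\|^2-a(x-p)_i+\E\xi^2/(2K).
\end{align*}
Averaging the first line over $i$ gives (\ref{eq:descent}). For (\ref{eq:contract}), add the two lines, average over $i$, and use $\ip{\nabla\Phi(x)}{x-p}\ge\lambda V(x)/K$.
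\end{proof}

\begin{lemma}\label{lem:prox}
Let $f\in\mathcal F_C$ and $(x,G)=\mathrm{Prox}(y)$, and let $\mathcal E=\ip G{x-y}+\|G\|^2/(2L)$. Then $\E\mathcal E\le4\eta$ and $\Pr(\mathcal E\le7\eta)\ge1/2$.
\end{lemma}
\begin{proof}
Here $K=2L$ and $\lambda=L$. By convexity,
\[
\Phi(p+z)\le\frac1d\sum_i\Phi(p+dz_ie_i)\le\Phi(p)+Ld\|z\|^2 .
\]
So $V\le4Ld\|y-p\|^2+d\eta$ at the starting point. By (\ref{eq:contract}), from step $\lceil2d\log(200d)\rceil$ on,
\[
\E V\le W:=L\|y-p\|^2/50+1.01\eta .
\]
Summing (\ref{eq:descent}) over the next $d$ steps gives $\E\|\nabla\Phi(x)\|^2\le4LW+L\eta$. Hence $Z=\|\nabla\Phi(x)\|^2+L^2\|x-p\|^2$ satisfies
\[
\E Z\le5LW+L\eta\le L^2\|y-p\|^2/10+7L\eta .
\]
Finally,
\[
2L\mathcal E=\|\nabla\Phi(x)\|^2-L^2\|x-y\|^2\le Z-\tfrac12L^2\|y-p\|^2 .
\]
The two claims follow by taking expectations and by applying Markov's inequality to $Z$.
\end{proof}

\begin{theorem}\label{thm:upper}
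If $\gamma\ge3$, dithered steps on $f$ give
\begin{equation}\label{eq:rcd}
N_E\le\lceil dg\log(12R^2/\epsilon)\rceil .
\end{equation}
If $\gamma\ge100$ and $\Lambda=\log(2gR^2/\epsilon)$, then
\begin{equation}\label{eq:upper}
N_C\le Cd\log(2d)\,\min\{\sqrt g\,\Lambda+g/\gamma,\ d\Lambda\}.
\end{equation}
\end{theorem}
\begin{proof}
For $f\in\mathcal F_E$, take $\Phi=f$ and $K=L$, so that $V(x_0)\le LR^2$. After $n$ steps, (\ref{eq:contract}) gives
\[
\E\|x-x^*\|^2\le2R^2e^{-n/(dg)}+\epsilon/(2\gamma).
\]
Markov's inequality yields (\ref{eq:rcd}). The two terms of the minimum in (\ref{eq:upper}) come from different methods.

{\bf Case 1} (momentum): In Algorithm 2, convexity at $v_{j+1}$ gives
\begin{align*}
&f(v_{j+1})-(1-\theta)f(v_j)-\theta f^*\\
&\quad\le\ip G{v_{j+1}-(1-\theta)v_j-\theta x^*}\\
&\quad=\mathcal E+\tfrac12\theta^2L\big(\|z_j-x^*\|^2-\|z_{j+1}-x^*\|^2\big).
\end{align*}
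Suppose that $\E f(v)-f^*\le D$ and $D\ge16\eta$. Sum over $j$ and use $\frac m2\|v-x^*\|^2\le f(v)-f^*$. The output then has expected gap at most
\[
\frac{(1+\theta^2g)D}{\theta n}+\frac{4\eta}\theta\le\frac D2 .
\]
One iteration with $\theta=1$ from $x_0$ gives expected gap at most $LR^2/2+4\eta\le LR^2$. We then run stages with $D=LR^2,LR^2/2,\dots$ for as long as $D>m\epsilon/6=\gamma\eta/6$. The final expected squared error is at most $\epsilon/3$, which suffices. There are $O(\Lambda)$ stages, each with $O(\sqrt g+g\eta/D)$ calls of Prox, and the terms $g\eta/D$ sum to $O(g/\gamma)$.

{\bf Case 2} (cutting planes): This method is centralized. By doubling $\delta$ repeatedly, we may assume $8\le\gamma\le32$. Start with the ball of radius $2R$ about $x_0$. Let $y_j$ be the centroid of the current set, and repeat $\mathrm{Prox}(y_j)$ until its output $(v_j,G_j)$ has $\mathcal E\le7\eta$. If $G_j=0$, then $v_j=x^*$. Otherwise, keep the points $z$ with $\ip{G_j}{y_j-z}\ge0$.

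A cut through the centroid keeps at most a fraction $1-1/e$ of the volume \cite{grunbaum}. So after $n=O(d\Lambda)$ cuts, no ball of radius $\delta\sqrt d$ survives. Suppose that some $z$ with $\|z-x_0\|\le R$ had $\ip{G_j}{v_j-z}\ge8\eta$ for all $j$. Then
\[
\ip{G_j}{y_j-z}\ge\eta+\|G_j\|^2/(2L)\ge\delta\sqrt d\,\|G_j\|,
\]
and such a ball about $z$ would survive. Hence, by the minimax theorem, we can compute convex weights $\omega_j$ such that $\sum_j\omega_j\ip{G_j}{v_j-z}\le8\eta$ whenever $\|z-x_0\|\le R$. Take $z=x^*$ and use $\ip{G_j}{v_j-x^*}\ge m\|v_j-x^*\|^2$ to get
\[
\Big\|\sum_j\omega_jv_j-x^*\Big\|^2\le8\eta/m\le\epsilon .
\]
The expected number of calls is at most $2n$, so $6n$ calls suffice with probability $2/3$.
\end{proof}

Note that for $\gamma\ge\sqrt g$, the bound (\ref{eq:upper}) recovers the unquantized rate of \cite{nesterov,leesidford} up to logarithms.

\section{Lower Bounds}\label{sec:lower}
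We prescribe values and gradients on the grid, and then extend them to a smooth convex function.

\subsection{Extension and Masking}
In this subsection, ``$K$-smooth'' may mean along the axes or along all directions, provided that one meaning is used throughout. For $F:X\to\R$ and $G:X\to\R^d$, where $X\subset\R^d$, let
\[
D(x',x)=F(x')-F(x)-\ip{G(x)}{x'-x}.
\]
The first lemma is the extension formula of \cite{alm}, with a general function in place of the quadratic.

\begin{lemma}\label{lem:extend}
Let $\Psi$ be convex and $K$-smooth, with $\Psi\ge\Psi(0)=0$. Suppose that for all $x,x'\in X$ and $v\in\R^d$,
\begin{equation}\label{eq:interp}
D(x',x)\ge\ip{G(x)-G(x')}v-\Psi(v).
\end{equation}
Then some convex $K$-smooth function $u$ has $u=F$ and $\nabla u=G$ on $X$. For $\Psi=\frac K2\|\cdot\|^2$, the condition reads $D(x',x)\ge\|G(x)-G(x')\|^2/(2K)$.
\end{lemma}
\begin{proof}
Let $l_x=F(x)+\ip{G(x)}{\cdot-x}$ and $\varphi=\inf_{x\in X}[l_x+\Psi(\cdot-x)]$. By (\ref{eq:interp}), $\varphi\ge l_x$ for every $x\in X$. So the convex envelope $u$ of $\varphi$ satisfies $l_x\le u\le l_x+\Psi(\cdot-x)$.

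For $v$ in an admissible direction, each $l_x+\Psi(\cdot-x)$ has second difference at most $K\|v\|^2$. Taking the infimum gives
\[
\varphi(z+v)+\varphi(z-v)\le2\varphi(z)+K\|v\|^2 .
\]
The same holds for $u$, as one sees by shifting all points of a convex combination by $\pm v$. For a convex function, this is $K$-smoothness along $v$. In particular, $u$ has partial derivatives everywhere and is therefore differentiable. The two-sided bound on $u$ now gives the claim.
\end{proof}

The second lemma hides a function $u$ wherever another function $v$ is large. For $\sigma>0$, let $H(s)=\int_0^s\clip(s'/\sigma)\,ds'$ and
\[
\mathcal M_\sigma(u,v)=u+H(4v-\sigma-u).
\]

\begin{lemma}\label{lem:mask}
Let $u$ and $v$ be convex and $K$-smooth, with $v\ge0$ and $-2\sigma\le u\le2v+\sigma$. Then $w=\mathcal M_\sigma(u,v)$ is convex and $112K$-smooth, and $u\le w\le\max\{u,4v-\sigma\}$. Wherever $v\ge2\sigma$, we have $w=4v-3\sigma/2$ and $\nabla w=4\nabla v$.
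\end{lemma}
\begin{proof}
Let $\theta=\clip((4v-\sigma-u)/\sigma)$, so that $\nabla w=(1-\theta)\nabla u+4\theta\nabla v$. On an admissible line, $w'$ is locally Lipschitz, and almost everywhere
\[
w''=(1-\theta)u''+4\theta v''+\sigma^{-1}(4v'-u')^2\,\mathbf 1_{0<\theta<1}\ge0 .
\]
If $\theta<1$, then $v<3\sigma/2$ and $u<4\sigma$. At such points, smoothness gives $v'^2\le2Kv\le3K\sigma$ and $u'^2\le2K(u+2\sigma)\le12K\sigma$. Hence $w''\le4K+108K$. The other claims follow from the definition of $H$.
\end{proof}

By scaling, we assume from now on that $\delta=1$, $x_0=0$ and $L=2\cdot10^5$. Then $m=L/g$ and $\epsilon=\gamma gd$. We put
\[
r=1000\sqrt\epsilon,\qquad S=mr^2=10^6L\gamma d .
\]
In both theorems below, $g$ is large enough that $m\le1/10$. In both proofs, we build a convex $1000$-smooth function $u$ with
\begin{equation}\label{eq:growth}
-2S\le u(x)\le6\|x\|^2+S,
\end{equation}
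and we take as the objective
\begin{equation}\label{eq:final}
f=\mathcal M_{r^2}(u,3\|\cdot\|^2)+\tfrac m2\|\cdot\|^2 .
\end{equation}
By Lemma~\ref{lem:mask}, $f$ is $L$-smooth and $m$-strongly convex, and it has the following properties.
\begin{itemize}
\item[(P1)] $f(x)\ge u(x)+\frac m2\|x\|^2$ for all $x$.
\item[(P2)] $f(x)\le\max\{u(x),-S/2\}+\frac m2\|x\|^2$ if $\|x\|^2\le r^2/24$.
\item[(P3)] The answer to a query $(x,i)$ is determined by the query, $u(x)$ and $\partial_iu(x)$. If $\|x\|\ge r$, it is determined by the query alone.
\end{itemize}
The function $u$ will be random. By averaging over the algorithm's seed, it suffices to show the following for every deterministic algorithm: with probability above $1/2$, the construction is valid and the algorithm fails.

\subsection{Coordinate-Wise Smooth Functions}
The idea is to use a known quadratic that is nearly flat in many directions, yet is at least $1/2$ at every nonzero integer vector. This leaves room to smooth out all the kinks of a maximum of linear functions between the grid points.

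\begin{theorem}\label{thm:coord}
Let $\ell=\log(2gd)$. If $\gamma\ge1$, $R^2\ge C\epsilon$ and $\min\{d,g/\gamma\}\ge C\ell^2$, then
\[
N_C\ge c\,d\min\{d,g/\gamma\}/\ell^4 .
\]
\end{theorem}
\begin{proof}
{\bf Step 1} (the quadratic): Let $k=\lfloor d/(1+\lceil\log_2g\rceil)\rfloor$, so that $k\ge cd/\ell$. Split the coordinates into $k$ consecutive blocks, each of length at least $1+\log_2g$. Let
\[
q(x)=\tfrac12\sum(2x_i-x_{i+1})^2+\tfrac m2\|x\|^2,
\]
where the sum runs over neighbors within a block. Then $q(x)\le5\|x\|^2$ and $\partial_i^2q\le6$. Moreover,
\begin{equation}\label{eq:gap}
q(z)\ge1/2\quad\text{for all } z\in\Z^d\setminus\{0\}.
\end{equation}
Indeed, the sum is an integer. If it vanishes, then the last entry of a nonzero block has magnitude at least $g$, and so $m\|z\|^2\ge1$.

{\bf Step 2} (the function): Let
\[
T=\lfloor c_1\min\{d,g/\gamma\}/\ell^2\rfloor,\qquad\beta=\sqrt{mTS/k}.
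\]
Note that $\beta^2\le C\ell\gamma T/g$. So for a small enough constant $c_1$,
\[
T\le k/(16\log k),\qquad\beta^2\le1/(16\log2T).
\]
The hypothesis ensures that $T\ge1$ and that $k$ exceeds any required constant.

Let $a_1,\dots,a_T\in\R^d$ have independent uniform signs in the last coordinate of each block, and zeros elsewhere. Let $h(x)=\max_j\ip{a_j}x$, and let $j(x)$ be the smallest maximizing index. On $\Z^d$, prescribe
\[
F=q+\beta h,\qquad G(x)=\nabla q(x)+\beta a_{j(x)} .
\]
With $\lambda=4\log2T$, define
\[
\psi(v)=\frac1\lambda\log\Big(\frac1T\sum_j\cosh(2\beta\lambda\ip{a_j}v)\Big).
\]
This function is convex, with $\psi\ge\psi(0)=0$ and $\partial_i^2\psi\le4\beta^2\lambda\le1$. It also satisfies $\psi(v)\ge2\beta\max_j|\ip{a_j}v|-1/4$.

For distinct grid points, let $z=x-x'$. Since $\ip{\nabla q(z)}v\le q(z)/2+2q(v)$, we get from (\ref{eq:gap}) that
\begin{align*}
\ip{G(x)-G(x')}v&\le q(z)/2+2q(v)+\psi(v)+1/4\\
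&\le q(z)+2q(v)+\psi(v).
\end{align*}
Convexity of $h$ gives $D(x',x)\ge q(z)$. So (\ref{eq:interp}) holds with $\Psi=2q+\psi$, and Lemma~\ref{lem:extend} gives an extension $u$ that is $13$-smooth along the axes.

On all of $\R^d$,
\begin{equation}\label{eq:close}
|u-q-\beta h|\le3d .
\end{equation}
For the lower bound, use the tangent plane of $u$ at a nearest grid point. For the upper bound, round each coordinate at random without bias and use Jensen's inequality. In each case, $q$ contributes an error of at most $5d/4$, and $\beta h$ contributes at most $\beta k$.

{\bf Step 3} (the minimizer): Let $s=\sum_ja_j$ and $\hat s=s/\sqrt{kT}$. By Hoeffding's inequality,
\begin{equation}\label{eq:good}
k/2\le\ip{a_j}s\le3k/2\quad\text{for all }j,
\end{equation}
except with probability $2Te^{-k/(8T)}\le2/k$. Assume (\ref{eq:good}) in this step. Then $\|\hat s\|^2\le3/2$. Also,
\[
\beta h(x)\ge\beta\ip sx/T=mr\ip{\hat s}x,
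\]
so $q+\beta h\ge-3S/4$. Together with (\ref{eq:close}) and $h(x)\le\sqrt k\|x\|$, this gives (\ref{eq:growth}). Define $f$ by (\ref{eq:final}).

Let $x^\circ$ agree with $-\beta s/(8mT)$ in the last coordinate of each block, and satisfy $2x_i^\circ=x_{i+1}^\circ$ within blocks. Then
\[
\|x^\circ\|^2\le r^2/32,\quad q(x^\circ)\le S/64,\quad\beta h(x^\circ)\le-S/16 .
\]
By (P2), $f^*\le-S/32+3d$. By (P1), $f^*\ge m\|x^*\|^2+mr\ip{\hat s}{x^*}-3d$. Since $6d\le S/64$, we obtain
\[
\|x^*\|^2+r\ip{\hat s}{x^*}\le-r^2/64 .
\]
Thus $\|x^*\|\le1.23r\le R$ and $\ip{\hat s}{x^*}\le-r/64$. A successful output is within $r/1000$ of $x^*$, so it has $\|\hat x\|\le1.25r$ and $\ip{\hat s}{\hat x}\le-r/80$. Its direction $\hat e=\hat x/\|\hat x\|$ therefore satisfies
\begin{equation}\label{eq:corr}
\ip s{\hat e}^2\ge10^{-4}kT .
\end{equation}

{\bf Step 4} (the information): Fix a deterministic algorithm with $N$ queries. We answer them from $F$ and $G$ as in (P3), whether or not (\ref{eq:good}) holds. Following an idea of \cite{zhang}, we track the posterior mean of $s$. Here this can be done through a broadcast protocol among $T$ players, in which player $j$ holds $a_j$.

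A query with $\|x\|\ge r$ needs no communication. For any other query $(x,i)$, let $M=\lceil r\sqrt k\rceil$. For $n=M,M-1,\dots,-M$, the players say in order whether $\ip{a_j}x=n$. They stop at the first yes, and that player announces the $i$th entry of its vector. This determines the answer, and there are at most $2T(2M+1)$ possible exchanges. Since $\gamma\le g$, the whole transcript $\Pi$ has entropy $\mathsf H\le CN\ell$.

Given any prefix of the transcript, the $a_j$ are independent, and each is uniform on some set of sign vectors. A message from one player does not change the conditional means of the others. Hence the inner product of the conditional means of two different players is a martingale that starts at zero. With $\bar a_j=\E[a_j\mid\Pi]$, it follows that
\begin{equation}\label{eq:orth}
\E\Big\|\sum_j\bar a_j\Big\|^2=\sum_j\E\|\bar a_j\|^2 .
\end{equation}

Let $\pi_j$ be the prior probability of the final set of player $j$. Then $\E\sum_j\log(1/\pi_j)=\mathsf H$. For a fixed unit vector $v$, comparison with Gaussian moments gives $\E\exp(\ip{a_j}v^2/4)\le\sqrt2$. By Jensen's inequality,
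\[
\E[\ip{a_j}v^2\mid\Pi]\le4\log(1/\pi_j)+2 .
\]
This holds for every transcript and every $v$. So it bounds both $\|\bar a_j\|^2$ and the conditional variance of $\ip{a_j}{\hat e}$, where $\hat e=e_1$ if $\hat x=0$. Conditional independence and (\ref{eq:orth}) now give
\[
\E\ip s{\hat e}^2\le8\mathsf H+4T .
\]
If $N\le ckT/\ell$, then (\ref{eq:corr}) has probability at most $1/4$ by Markov's inequality. The algorithm then fails on a valid instance with probability at least $3/4-2/k$. Since $kT\ge cd\min\{d,g/\gamma\}/\ell^3$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:coord} together give (\ref{eq:headline}).

\subsection{Functions with a Lipschitz Gradient}
In $\mathcal F_E$, the gradient cannot jump from one dense vector $a_j$ to another between adjacent grid points. It has to pass through mixtures, and a mixture could reveal many vectors at once. We therefore release the vectors in order, and mask the function so that $a_{j+1}$ stays hidden until $a_j$ is known accurately.

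\begin{theorem}\label{thm:euclid}
If $\gamma\ge1$, $R^2\ge C\epsilon$, $g\ge C\gamma^2$ and $d\ge g^5$, then
\[
N_E\ge c\,dg/\gamma^2 .
\]
\end{theorem}
\begin{proof}
Let $T$ be the largest even integer for which $\beta=\sqrt{mTS/d}$ is at most $10^{-9}\sqrt{d/S}$. Then $cg/\gamma^2\le T\le1/m$. Put
\[
\alpha=10^{-5}/\beta,\qquad Y=\beta/(100mT),\qquad\tau=mY .
\]
These satisfy $\alpha\ge10^4\sqrt{S/d}$, $\tau\le1\le\alpha$, $mdTY^2=S/10^4$ and $\beta dY=S/100$. Let $A=[a_1,\dots,a_T]$ have independent entries, uniform on $[-\sqrt3,\sqrt3]$, and let $P$ be the orthogonal projection onto its range. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $d\to\infty$. The hypotheses allow us to take $d$ as large as needed.

{\bf Step 1} (the range of $A$ avoids the grid): We claim that with probability $1-o(1)$, all entries of $A^\top A/d-I$ have magnitude at most $m/T$, and that for all $z\in\Z^d$,
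\begin{equation}\label{eq:avoid}
\|z-Pz\|^2+m\|z\|^2\ge\min\{\|z\|^2,d\}/400 .
\end{equation}
The first claim follows from Hoeffding's inequality, since $dm^2/(18T^2)\ge d^{1/5}$. It implies $\|A^\top A/d-I\|\le m$.

The second claim uses a net argument, in the spirit of \cite{rv}. Fix $b\in\R^T\setminus\{0\}$, and let $\omega=\min\{\|b\|^2,1\}$ and $X_i=\dist((Ab)_i,\Z)^2$. From $|\sin s/s|\le(1+s^2/3)^{-1/2}$, we get
\[
\E\cos(2\pi(Ab)_i)\le(1+4\pi^2\|b\|^2)^{-1/2}\le1-\omega/2 .
\]
Since $1-\cos2\pi s\le2\pi^2\dist(s,\Z)^2$, we have $\E X_i\ge\omega/40$. Also, $\E X_i^2\le3\omega^2$. For independent nonnegative variables,
\[
\Pr\Big(\sum X_i\le\sum\E X_i-s\Big)\le\exp\Big(-\frac{s^2}{2\sum\E X_i^2}\Big).
\]
Hence $\dist(Ab,\Z^d)^2\ge d\omega/80$, except with probability $e^{-cd}$.

Apply this on a $(1/d)$-net of the shell $1/(4d)\le\|b\|^2\le d$. The net has at most $(3d^{3/2})^T=e^{o(d)}$ points. Since $\|A\|\le\sqrt{2d}$, passing from the net to the shell costs at most $2/\sqrt d$ in the distance bound, while $\sqrt{d\omega}\ge1/2$. So $\dist(Ab,\Z^d)^2\ge d\omega/100$ on the whole shell.

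Now (\ref{eq:avoid}) is trivial if $\|z-Pz\|^2\ge\|z\|^2/2$ or $m\|z\|^2\ge d$. Otherwise, $Pz=Ab$ with $\|z\|^2/(4d)\le\|b\|^2\le2/m\le d$, and the shell bound gives (\ref{eq:avoid}). Steps 2 and 3 assume the event of this step.

{\bf Step 2} (the function): Let $p_j(x)=\ip{a_j}x/d$. As in \cite{ws}, we ignore small inner products, by setting
\[
y_j=\operatorname{sign}(p_j)\max\{|p_j|-\tau,0\}.
\]
Let $h_j=\max_{l\le j}y_l$ and $h=h_T$. Define
\begin{align*}
q(x)&=(\tfrac12+m)\|x\|^2-\tfrac d2\textstyle\sum_j\min\{y_j,0\}^2,\\
M_j&=\clip(2-(h-h_j)/\alpha),\qquad M_0=0,\\
w_j&=M_j-M_{j-1}.
\end{align*}
Then $w$ is a probability vector, and $w_j>0$ implies $y_j>h-2\alpha$. On $\Z^d$, prescribe
\[
F=q+\beta dh,\qquad G=\nabla q+\beta Aw .
\]

Take grid points $x$ and $x'=x+z$, let $\nu=\min\{\|z\|^2,d\}$, and mark values at $x'$ by a prime. Let $D_q=q'-q-\ip{\nabla q}z$. Since $\frac12\min\{y_j,0\}^2$ is a convex $1$-smooth function of $p_j$,
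\begin{align}
D_q&\ge(\tfrac12+m)\|z\|^2-\|A^\top z\|^2/(2d)\nonumber\\
&\ge\tfrac12(\|z-Pz\|^2+m\|z\|^2),\label{eq:Dq}
\end{align}
and $D_q\le\|z\|^2$. These bounds hold off the grid too, so $q$ is convex and $2$-smooth. Therefore $D_q\ge\|\nabla q'-\nabla q\|^2/4$. By (\ref{eq:avoid}), we also have $D_q\ge\nu/800$.

Because $z$ is an integer vector,
\[
\zeta:=\max_j|p_j'-p_j|\le\sqrt3\|z\|_1/d\le2\|z\|^2/d .
\]
The quantity $h'-h-\sum_jw_j(p_j'-p_j)$ is at least $-2\zeta$. It is also at least $-4\alpha$, because $h'\ge p_j'-\tau$ for all $j$, and $p_j\ge h-2\alpha-\tau$ whenever $w_j>0$. Multiplying by $\beta d$ gives
\[
D(x',x)\ge D_q-4\cdot10^{-5}\nu .
\]
Next, $\|w'-w\|_\infty\le\min\{1,4\zeta\}$ and $\|w'-w\|_1\le2$, so $\|\beta A(w'-w)\|^2\le32\beta^2\nu$. Altogether,
\[
D(x',x)\ge D_q/2+4\beta^2\nu\ge\|G'-G\|^2/16 .
\]
Lemma~\ref{lem:extend} gives an extension $u_0$ that is $8$-smooth along all directions. Expanding $u_0-q$ at a nearest grid point shows that $|u_0-q-\beta dh|\le2d$ on $\R^d$.

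{\bf Step 3} (the mask and the minimizer): Write
\begin{align*}
q(x)={}&\big[(\tfrac12+m)\|x\|^2-\|A^\top x\|^2/(2d)\big]\\
&+\tfrac d2\textstyle\sum_j\big(p_j^2-\min\{y_j,0\}^2\big).
\end{align*}
The bracket is at least $m\|x\|^2/2$, and on the range of $A$ it is at most $3m\|x\|^2/2$. The $j$th summand equals $p_j^2$ if $p_j\ge0$, and lies in $[0,2\tau|p_j|]$ otherwise.

If $h\ge0$, then $q\ge dh^2/2$, and so $\beta dh\le q+d/2$. If $h<0$, then $|p_j|\ge|h|$ for all $j$, and so
\[
q+\beta dh\ge mdTh^2/4+\beta dh\ge-S .
\]
Thus $-2S\le u_0\le2q+S$. By Lemma~\ref{lem:mask}, $u=\mathcal M_S(u_0,q)$ is $896$-smooth and satisfies (\ref{eq:growth}). Define $f$ by (\ref{eq:final}).

At $x^\circ=-Y\sum_ja_j$, every $p_j$ is within $mY$ of $-Y$. Hence
\[
\|x^\circ\|^2\le\frac{2r^2}{10^4},\quad q(x^\circ)\le\frac{4S}{10^4},\quad\beta dh(x^\circ)\le-\frac{50S}{10^4}.
\]
Since $2d\le S/10^4$, Lemma~\ref{lem:mask} and (P2) give $f^*\le-44S/10^4$. By (P1), we have both $f\ge\beta dh-2d$ and $f\ge m\|x\|^2/2-2S$. It follows that
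\begin{equation}\label{eq:xstar}
\|x^*\|\le2r\le R,\qquad p_j(x^*)\le-0.4Y\ \text{ for all }j .
\end{equation}

{\bf Step 4} (each vector costs $d/8$ queries): Fix a deterministic algorithm that makes $T/2$ consecutive batches of $\lfloor d/8\rfloor$ adaptive queries. We run it against a simulated oracle, which is defined for every $A$. Queries with $\|x\|\ge r$ receive the fixed answer of (P3). Other queries in batch $j$ are answered by the formulas above, except that for $l>j$ we set $y_l=0$ and delete the term $w_la_l$ from $G$. Two events each have probability $1-o(1)$ in this run.

(i) \emph{Every query $x$ in batch $j$ with $\|x\|\le3r$ has $|p_l(x)|\le\tau$ for all $l>j$. The same holds for the output, with $j=T/2$.} Each such point is independent of $a_l$. By Hoeffding's inequality, each of the at most $dT^2$ conditions fails with probability at most
\[
2\exp(-\tau^2d^2/(54r^2))\le2\exp(-d^{2/5}).
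\]

(ii) \emph{For every batch $j$, $\dist(a_j,W_j)>10^{-3}\sqrt d$.} Here $W_j$ is the span of $a_1,\dots,a_{j-1}$ and of the vectors $x$ and $e_i$ over all queries $(x,i)$ in the batch, so $\dim W_j\le d/2$. To prove (ii), condition on $a_1,\dots,a_{j-1}$. Up to the end of batch $j$, the run uses $a_j$ only through the inner products $\ip{a_j}x$ and $\ip{a_j}{e_i}$. If $a_j$ were standard Gaussian, then given these adaptively chosen measurements, its projection on $W_j^\perp$ would be standard Gaussian there. Chernoff's bound would then limit the failure probability to
\[
e^d(1+2\cdot10^6)^{-d/4}\le8^{-d}.
\]
The actual density of $a_j$ is at most $4^d$ times the Gaussian density. So each batch fails with probability at most $2^{-d}$.

Assume (i), (ii) and the event of Step 1. We show that every simulated answer is the true one. Let $x$ be queried in batch $j$, with $\|x\|<r$. By (i), $y_l=0$ for $l>j$, so $F$, $q$, $\nabla q$ and $w$ are simulated correctly. It remains to justify the deleted terms of $G$.

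{\bf Case 1} ($q(x)\ge2S$): By Lemma~\ref{lem:mask}, $G$ has weight zero in $\nabla u(x)$.

{\bf Case 2} ($q(x)<2S$): Let $\sum_{l\le j}b_la_l$ be the projection of $x$ on the span of $a_1,\dots,a_j$. Since $y_l=0$ for $l>j$, the computation in (\ref{eq:Dq}), applied to the first $j$ columns, gives
\[
\Big\|x-\sum_{l\le j}b_la_l\Big\|^2\le2q(x)<4S .
\]
The normal equations give $|b_j-p_j|\le m\|b\|\le\sqrt{S/d}$. If $y_j<-\alpha$, then $|b_j|\ge5000\sqrt{S/d}$, and so
\[
\dist(a_j,W_j)\le2\sqrt S/|b_j|<10^{-3}\sqrt d .
\]
This contradicts (ii). Hence $h_j\ge-\alpha$. As $h=\max\{h_j,0\}$, we get $M_j=1$, and the deleted terms are zero.

The simulated run is therefore the true run on $f$. If $\|\hat x\|>3r$, the algorithm fails by (\ref{eq:xstar}). Otherwise, (i) and (\ref{eq:xstar}) give
\begin{align*}
\|\hat x-x^*\|^2&\ge\frac d2\sum_{j>T/2}\big(p_j(\hat x)-p_j(x^*)\big)^2\\
&\ge\frac{dT}4(0.3Y)^2=2.25\,\epsilon ,
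\end{align*}
and it fails again. Thus $N_E>(T/2)\lfloor d/8\rfloor\ge cdg/\gamma^2$.
\end{proof}

Note that if $\gamma\ge3$ and $R^2/\epsilon\ge C$ are held constant and $d\ge g^5$, then (\ref{eq:rcd}) and Theorem~\ref{thm:euclid} give $N_E=\Theta(dg)$ as $g$ grows. In this regime, dithered randomized coordinate descent is optimal up to a constant factor.

For completeness, we check that the grid cannot be much coarser. Let $d\ge2$, $g\ge4$ and $R^2\ge g\delta^2d$, and scale so that $\delta=1$ and $L=2$. Put $o=(0,\frac12,\dots,\frac12)$ and $\rho^2=\sum_{i\ge2}(x_i-\frac12)^2$. On $\Z^d$, prescribe the values and gradients of $mx_1^2/2+\rho^2/4$. At the extra point $o+be_1$, where $mb^2=(d-1)/80$, prescribe the value $0$ and the gradient $-mbe_1$. The two values of $D$ between this point and a grid point are
\begin{gather*}
\rho^2/4+m(x_1+b)^2/2-3mb^2/2,\\
\rho^2/4+m(x_1-b)^2/2-mb^2/2 .
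\end{gather*}
Since $\rho^2\ge(d-1)/4$ and $m\le1/2$, both are at least $\rho^2/8+m^2(x_1+b)^2/2$. So Lemma~\ref{lem:extend} applies with $K=1$. Adding $\frac m2\|x-o\|^2$ gives a function in $\mathcal F_E$ with minimizer $o+be_1$, and no query reveals the sign of $b$. Hence no number of queries suffices when $\gamma<1/320$.

\section{Conclusion}\label{sec:conclusion}
In this paper, we have determined how much a fixed quantization resolution slows down coordinate methods. For coordinate-wise smooth functions, we have proved bounds that match up to logarithmic factors, from the coarsest usable grid to the grid on which the accelerated rate returns. When $d\ge g$, the second grid is finer than the first by a factor of about $g^{1/4}$. For functions with a Lipschitz gradient, we have shown that the method of \cite{source}, with a dither and a larger step, is optimal on the coarsest grids in high dimension.

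Two gaps remain. We have not determined the logarithmic factors in Theorems~\ref{thm:upper} and \ref{thm:coord}. For a Lipschitz gradient and $1\ll\gamma\le\sqrt g$, we have only placed the complexity between $dg/\gamma^2$ and, up to logarithms, $dg/\gamma$.

\end{document}
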